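# Weakly Regularized Sparsifying Transform Learning: Collapse to PCA and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square sparsifying transforms are commonly learned by minimizing a sparsification error plus a log-determinant and Frobenius norm regularizer of weight $\lambda$. For large $\lambda$, the optimal transform is known to approach a scaled orthonormal one. We ask what is learned for small $\lambda$, and show that the answer is principal component analysis (PCA). For any signal density with finite second moments, the optimal sparse codes come to share one support, and the recovery error tends to that of PCA, although the normalized sparsification error vanishes. For $s$-sparse signals in $\mathbb R^n$ with small noise $\sigma$, the global minimizers recover the generating transform, whatever its condition number, above an explicit threshold of order $\sigma^{2n/s}$. Below it they collapse to PCA. In high dimension, we compute the global minimum for Gaussian scale mixture coefficients, and find a transition at a constant normalized weight. Its largest possible value is $0.0432\ldots$, attained by white noise. Finally, we show that the alternating learning algorithm can be repelled by the generating transform, and that budgeting sparsity by rows removes the collapse.

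## I. Introduction

Learned sparse models are a standard tool in image denoising and reconstruction. In the *transform model*, a matrix $W$ maps a signal $y$ close to a sparse vector, so that sparse coding amounts to thresholding $Wy$. Given training signals $Y\in\mathbb R^{n\times N}$ and a sparsity level $1\le s<n$, Ravishankar and Bresler [1], [2] learn a square transform by solving
$$
(\mathrm{P0})\quad \min_{W,X}\ \|WY-X\|_F^2+\lambda\big(\xi\|W\|_F^2-\log|\det W|\big)\quad\text{s.t. }\|X_i\|_0\le s\ \ \forall i,
$$
where $X_i$ is the $i$th column of $X$ and $\lambda,\xi>0$. Both steps of alternating minimization for (P0) have closed forms [2].

The global minimizers of (P0) are understood in two cases [1], [2]. They become scaled orthonormal as $\lambda\to\infty$, and a suitably scaled orthonormal transform that sparsifies the data exactly is optimal. Later recovery results concern other formulations. These include exact sparsification of noiseless data [3], and local convergence under an orthonormality constraint [4], [5], imposed in [5] after preconditioning. Pătraşcu, Rusu and Irofti [6] observe large condition numbers at small $\lambda$, point out that the dependence on $\lambda$ is unknown, and constrain the condition number instead.

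This leaves a natural question: *what does (P0) learn as $\lambda$ decreases, and how small can $\lambda$ safely be?* To our knowledge it has not been studied. One might expect the regularization bias simply to fade. Instead, the minimizers stop adapting their supports to the signals. Our contributions are the following.

- We prove a non-asymptotic collapse bound for arbitrary data. For data with a density, we identify the limit as PCA and find the exact growth of the condition number.
- For noisy sparse data, we find the threshold between recovery and collapse, including its constant. The generating transform may be any invertible matrix. For general unions of subspaces, we determine the order of every transition below the noise level.
- We solve (P0) asymptotically in high dimension for Gaussian scale mixtures, and obtain the best universal lower limit on the weight.
- We exhibit the corresponding instability of the alternating algorithm, and give a variant of (P0) that has closed-form updates and no lower threshold.

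Several of our ingredients are familiar elsewhere. Products of variances and Hadamard's inequality underlie the coding gain of transform coding [7]. The collapse is analogous to the degeneracy of mixture likelihoods with unconstrained variances [8]. Our high-dimensional lower bound combines a threshold relaxation, related to that used for Gaussian $s$-term approximation in [9], with the usual concavity argument for Gaussian mixtures (cf. [10]). Row budgets appear as lifetime sparsity in [11].

Section II rewrites (P0) in product form. Section III states the main theorems, Section IV treats the algorithm, and Section V works out examples. Section VI concludes. The longer proofs are in the Appendices.

## II. Learning Formulation and Properties

Put
$$
\mu=\lambda\xi/N,\qquad (B,Z)=\sqrt{2N/\lambda}\,(W,X),
$$
so that $2\xi W^TW=\mu B^TB$. The objective of (P0) is an increasing affine function of
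$$
J(B,Z)=\sum_{j=1}^n(a_j-1)-\log(\det B)^2,\qquad a_j=\frac1N\sum_{i=1}^N(b_j^TY_i-Z_{ji})^2+\mu\|b_j\|^2,
$$
where $b_j^T$ is row $j$ of $B$. Thus only $\mu$ matters. The *usage* $p_j$ is the fraction of nonzero entries in row $j$ of $Z$. The constraints give $\sum_jp_j\le s$.

**Proposition 1.** *Let $\Phi(B,Z)=(\det B)^{-2}\prod_ja_j$, and let $\Phi^*$ be its infimum over feasible pairs. Then $J\ge\log\Phi$ and $\min J=\log\Phi^*$. Every global minimizer of $J$ satisfies*
$$
a_j=1,\qquad \|b_j\|\le\mu^{-1/2},\qquad (\det B)^2=1/\Phi^*,\qquad Z_{ji}\in\{0,b_j^TY_i\}.\tag{1}
$$

*Proof:* The sublevel sets of $J$ are compact. We have $a-1\ge\log a$, with equality only at $a=1$. Scaling row $j$ of both $B$ and $Z$ preserves feasibility and $\Phi$, and can make $a_j=1$. Finally, a nonzero entry of $Z$ can be changed without losing feasibility. ∎

So (P0) minimizes a *product* of row errors. A unit-norm row that is kept for every signal contributes only the factor $\mu$, whether or not it sparsifies anything.

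Let $C=YY^T/N$ have eigenvalues $c_1\ge\dots\ge c_n$ and orthonormal eigenvectors $v_j$. The *Karhunen–Loève (KL) pair* has $b_j=v_j/\sqrt\mu$ for $j\le s$ and $b_j=v_j/\sqrt{c_j+\mu}$ for $j>s$. Its code keeps exactly the first $s$ rows of $BY$. All its $a_j$ equal 1, so its objective is $\log\Phi_{\rm KL}$, where
$$
\Phi_{\rm KL}=\mu^s\prod_{j>s}(c_j+\mu)\ \ge\ \Phi^*.\tag{2}
$$

A *leading $k$-space* of a symmetric matrix is the span of orthonormal eigenvectors for its $k$ largest eigenvalues.

**Proposition 2.** *Let $M\succ0$ have eigenvalues $m_1\ge\dots\ge m_n$, let $B$ be invertible, and let $K$ be a set of $k$ row indices. Then*
$$
\prod_{j\in K}\|b_j\|^2\prod_{j\notin K}b_j^TMb_j\ \ge\ (\det B)^2\prod_{j>k}m_j .
$$
*If equality holds, the rows in $K$ form an orthogonal basis of a leading $k$-space $V$ of $M$, and the others form an $M$-orthogonal basis of $V^\perp$.*

*Proof:* Let $B_K$ consist of the rows in $K$, and let the columns of $Q$ be an orthonormal basis of their span $V$. The inequalities of Fischer and Hadamard [12] give
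$$
(\det B)^2\det M\le\det(B_KB_K^T)\det(Q^TMQ)\prod_{j\notin K}b_j^TMb_j .
$$
Equality requires each row outside $K$ to be $M$-orthogonal to all other rows. Next, $\det(B_KB_K^T)\le\prod_{j\in K}\|b_j\|^2$, with equality only for orthogonal rows. By interlacing, $\det(Q^TMQ)\le m_1\cdots m_k$. Equality here forces $\operatorname{tr}Q^TMQ=m_1+\dots+m_k$, so $V$ is a leading $k$-space. Then $MV=V$, and the other rows lie in $V^\perp$. ∎

## III. Main Results

### A. Result for Arbitrary Data

For $Y$ of rank $n$ and $m\le N$, define
$$
\gamma_m=\min_{w\ne0,\ |I|=m}\ \frac{\sum_{i\in I}(w^TY_i)^2}{\sum_{i=1}^N(w^TY_i)^2}.
$$
This number is unchanged by invertible linear maps of the data. It is positive unless $m$ signals lie in a proper subspace.

**Theorem 1.** *Suppose $\gamma_m>0$. Let $(W,X)$ be feasible, with objective at most that of the KL pair. Then the number $k$ of rows of $X$ with fewer than $m$ zeros satisfies*
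$$
k\ \ge\ s-\frac{n\log(1/\gamma_m)}{\log(1+c_s/\mu)}.
$$

The theorem covers all global minimizers, and all iterates of a descent method started from the KL pair. It is proved in Appendix A. Taking $m=n$ gives the following.

**Corollary 1.** *If $N\ge n$, every $n$ training signals are linearly independent, and $\mu\le c_s\gamma_n^{\,n}$, then all but at most $s(n-1)$ columns of an optimal $X$ have the same support.*

### B. Results in Fixed Dimension

Fix $n$ and $s$, and let
$$
Y_i=y_i+\sigma z_i.\tag{3}
$$
The $y_i$ are i.i.d. from a finite mixture. Class $l$ has probability $\pi_l>0$ and a density on a subspace $V_l$. The matrix $\Sigma=\mathbb E\,y_iy_i^T$ is finite and positive definite, with eigenvalues $d_1\ge\dots\ge d_n$. The $z_i$ are i.i.d. standard Gaussian vectors, independent of the rest.

We let $N\to\infty$, $\sigma\to0$ and $\mu\to0$, *at arbitrary relative rates* unless stated otherwise. We allow $\sigma=0$, and $\mu$ may depend on the data. All statements hold almost surely, for every choice of global minimizers.

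As in [2], we evaluate a transform by its normalized sparsification error $\|WY-X\|_F^2/\|WY\|_F^2$ and by its recovery error, here normalized as $\|Y-W^{-1}X\|_F^2/N$. We say that the minimizers *collapse* if the following hold.

- **C1.** All but $o(N)$ columns of $X$ have the same support.
- **C2.** Every accumulation point of $2\xi W^TW$ is the orthogonal projector onto a leading $s$-space of $\Sigma$. The condition number satisfies $\kappa(W)\sim\sqrt{d_{s+1}/\mu}$.
- **C3.** The normalized sparsification error tends to 0, and the recovery error tends to the PCA error $\sum_{j>s}d_j$.

**Theorem 2.** *If $y_i$ has a density on $\mathbb R^n$, the minimizers collapse.*

In particular, a small normalized sparsification error is no evidence of sparsity. Weak regularization produces one even for white noise.

Next consider the *$s$-sparse model* $y_i=W_*^{-1}x_i$. Here $W_*$ is any invertible matrix, with its rows normalized to unit length. The classes are the supports $S$ of size $s$, all of which occur, and given $S$ the vector $x_i$ has a density on $\mathbb R^S$. Let $q_j=\mathbb P(j\notin S)$.

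The minimizers *recover* the model if, after permuting rows and changing their signs, three things hold: the normalized rows of $W$ converge to those of $W_*$, all but $o(N)$ codes $X_i$ have the support of $x_i$, and the recovery error tends to 0.

**Theorem 3.** *In the $s$-sparse model, put*
$$
\mu_c=\sigma^{2n/s}\left(\frac{\prod_{j=1}^nq_j}{(\det W_*)^2\prod_{j>s}d_j}\right)^{1/s},
$$
*and fix $\delta>0$. If $\mu\ge(1+\delta)\mu_c$, the minimizers recover the model. If $\mu\le(1-\delta)\mu_c$, they collapse.*

Thus (P0) identifies transforms of any condition number, even with $\mu$ far below the noise variance. Yet an arbitrarily small relative change of $\mu$ across $\mu_c$ turns recovery into PCA.

Other mixtures can collapse in stages. Let $r_t$ be the largest rank of a matrix with $n$ columns such that, for each $l$, at most $t$ of its rows fail to be orthogonal to $V_l$. These are the matrices that make the noiseless signals $t$-sparse. Put $\rho_k=\min(r_{s-k},n-k)$.

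**Theorem 4.** *In model (3) with $\mu=o(\sigma^2)$,*
$$
\Phi^*\asymp\min_{0\le k\le s}\mu^k\sigma^{2\rho_k}.
$$
*Suppose the $k$th term is of smaller order than all the others. Then $k$ rows have usage tending to 1. The matrix $B$ has $k$ singular values of order $\mu^{-1/2}$, another $\rho_k$ of order $\sigma^{-1}$, and the rest of order 1.*

Along $\mu=\sigma^{2\theta}$ with $\theta>1$, the transitions are therefore the breakpoints of $\theta\mapsto\max_k(k\theta+\rho_k)$. Theorems 2–4 are proved in Appendix B.

### C. Result in High Dimension

In high dimension, a partial collapse occurs without $\mu$ or the noise tending to zero. Let $Y=W_*^TX_*$ with $W_*$ orthonormal. The entries of $X_*$ are i.i.d. copies of
$$
\zeta=\sqrt\tau\,g,\qquad g\sim\mathcal N(0,1),\quad \tau>0\text{ independent of }g,\quad\mathbb E\tau=1.\tag{4}
$$
This includes Gaussian, Laplace, finite-variance Student and noisy Bernoulli–Gaussian coefficients. We fix $\mu$ and let $n\to\infty$, $N/n\to\infty$ and $s/n\to\alpha\in(0,1)$.

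Define $u_p$ by $\mathbb P(|\zeta|>u_p)=p$, and put
$$
F(u)=\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|\le u}\big],\qquad\epsilon(p)=F(u_p),\qquad\Lambda(p)=\log(\mu+\epsilon(p)).
$$
The convex envelope of $\Lambda$ is given by the scalar problem
$$
\bar\Lambda(\alpha)=\min\{\mathbb E\Lambda(P):\ P\text{ a random variable in }[0,1],\ \mathbb EP=\alpha\}.\tag{5}
$$
Let $\Delta(W)$ be the minimum of $\|W-cQ\|_F/\|W\|_F$ over scalars $c$ and orthonormal $Q$. With $\varphi$ the standard normal density, put
$$
\mu_*=3\varphi(1)-\mathbb P(|g|\le1)=0.04322\ldots
$$

**Theorem 5.** *The following hold in probability, for any choice of global minimizers.*

1. *We have $n^{-1}\min J\to\bar\Lambda(\alpha)$, and the empirical law of the usages approaches the set of optimal laws in (5). Also $\|B-DQ\|_F^2=o(n)$ for some orthonormal $Q$, where $D=\operatorname{diag}\big((\mu+\epsilon(p_j))^{-1/2}\big)$.*
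2. *There is $\mu_\alpha\in(0,\mu_*]$, depending only on $\alpha$ and the law of $\zeta$, such that $\Delta(W)\to0$ if $\mu>\mu_\alpha$, and $\Delta(W)$ stays bounded away from 0 if $\mu<\mu_\alpha$.*
3. *For Gaussian $\zeta$ and $\alpha=\mathbb P(|g|>1)$, we have $\mu_\alpha=\mu_*$.*

The coefficients are identically distributed, but below $\mu_\alpha$ the optimal transform breaks this symmetry. It lengthens some rows and uses them more often.

The proof, in Appendix C, also allows $\mu$ to converge in probability to a positive constant. This covers the normalization $\lambda=\lambda_0\|Y\|_F^2$ of [2], for which $\mu/(n\xi\lambda_0)\to1$.

**Corollary 2.** *If $n\xi\lambda_0$ is held at a value above $\mu_*$, then $\Delta(W)\to0$ for every law (4) and every $\alpha$. No smaller constant has this property.*

## IV. Consequences for the Algorithm

### A. Instability of the Generating Transform

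The symmetry breaking also affects the alternating algorithm A1 of [2]. Take model (4) with fixed $n$ and infinitely many signals, so that sample averages become expectations. Let $f$ be the density of $\zeta$, and let $\Theta$ be the $s$th largest of $n-1$ independent copies of $|\zeta|$. Put
$$
\bar e=\mathbb EF(\Theta),\qquad\nu=\tfrac{n}{n-1}\,\mathbb E[\Theta^3f(\Theta)].
$$

**Proposition 3.** *The transform $B=(\mu+\bar e)^{-1/2}W_*$ is a fixed point of the algorithm. It is linearly unstable if $\mu<\nu-\bar e$.*

The proof is in Appendix D.

### B. Budgeting Sparsity by Rows

Collapse requires rows that nearly every signal uses. Let (P0′) be (P0) with its constraints replaced by $p_j\le\bar p$ for all $j$. Sparse coding now keeps the largest entries in each *row* of $WY$. The transform update of [2] is unchanged, and its derivation needs only $YY^T+\lambda\xi I\succ0$.

**Proposition 4.** *In the $s$-sparse model of Section III-B, suppose that*
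$$
\max_j\mathbb P(j\in S)<\bar p<\min_{j\ne j'}\mathbb P(j\in S\text{ or }j'\in S).
$$
*Let $\mu,\sigma\ge0$ tend to 0, with $\mu+\sigma>0$. Then the normalized rows of the global minimizers of (P0′) converge to those of $W_*$, up to order and sign.*

Such a $\bar p$ exists whenever the supports are uniformly distributed. For noisy data one may even drop the Frobenius penalty by taking $\xi=0$. The proof is at the end of Appendix B.

## V. Examples

*Orthonormal sparse model.* Let $W_*$ be orthonormal, with uniform supports and independent standard Gaussian nonzeros. With $\alpha=s/n$, Theorem 3 gives
$$
\mu_c=\alpha\big((1-\alpha)\sigma^2/\alpha\big)^{1/\alpha}.
$$

*Overestimated sparsity.* Suppose the data follow the $s_0$-sparse model with $1\le s_0<s$. By Lemma 4 below, $\rho_k=n-k$ for $k\le s-s_0$, and $\rho_k=s-k$ otherwise. Theorem 4 then gives an intermediate phase,
$$
\sigma^{2(n-s+s_0)/s_0}\ll\mu\ll\sigma^2 ,
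$$
in which $s-s_0$ rows are almost always used and $\kappa(W)\asymp\sigma/\sqrt\mu$. One spare coefficient thus causes ill-conditioning as soon as $\mu\ll\sigma^2$.

*White noise in the plane.* For Gaussian $\zeta$, $n=2$ and $s=1$, we have $\bar e=1/2-1/\pi$ and $\nu=1/\pi$. The fixed point of Proposition 3 is unstable for $\mu<2/\pi-1/2$.

*Published settings.* The convergence experiment in [2] has $n\xi\lambda_0\approx0.2$ and yields well-conditioned transforms. The runs of (P0) in [6, Sec. 5.1] have $n\xi\lambda_0$ far below $\mu_*$ and yield condition numbers from tens upward. This is consistent with Corollary 2, although image patches are not white and the corollary does not apply to them directly.

## VI. Conclusions

The regularization path of (P0), which ends at orthonormal transform learning as $\lambda\to\infty$, begins at PCA. We located the transition sharply for sparse data with small noise, and for Gaussian scale mixtures in high dimension. Its cause is the freedom of rows to take unequal shares of the sparsity budget. We have not determined the behavior exactly at the thresholds, or the limit of the alternating algorithm from a general initialization.

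## Appendix A: Proof of Theorem 1

Let $K$ be the set of rows with fewer than $m$ zeros. For $j\in K$, we have $a_j\ge\mu\|b_j\|^2$. For $j\notin K$, since $\gamma_m\le1$, we have $a_j\ge\gamma_m\,b_j^T(C+\mu I)b_j$. Propositions 1 and 2 give
$$
\Phi_{\rm KL}\ge\Phi(B,Z)\ge\gamma_m^{\,n}\,\mu^k\prod_{j>k}(c_j+\mu).
$$
If $k<s$, this and (2) yield $\gamma_m^{-n}\ge(1+c_s/\mu)^{s-k}$, which is the claim. If $k\ge s$, there is nothing to prove. ∎

## Appendix B: Proofs in Fixed Dimension

Let $P_V$ be the orthogonal projector onto $V$, and put $|b|_l^2=\|P_{V_l}b\|^2+\sigma^2\|b\|^2$. On class $l$, the coefficient $b^TY_i$ is the inner product of $(y_i,z_i)$ with the vector $(P_{V_l}b,\sigma b)$, whose length is $|b|_l$. Almost surely, the class frequencies converge to $\pi_l$ and the following two facts hold.

**F1.** Uniformly in $l,b,\sigma,t$ with $|b|_l>0$, the fraction of class-$l$ signals with $|b^TY_i|\le t|b|_l$ is at most $\omega(t)+o(1)$, where $\omega(t)\to0$ as $t\to0$.

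Indeed, $(y_i,z_i)$ has a density on $V_l\times\mathbb R^n$, so thin slabs have uniformly small probability. Slabs have finite VC dimension, so their empirical frequencies converge uniformly [13].

**F2.** The empirical second moments of $(y_i,z_i)$ converge on each class, and their limits are unchanged by deleting any $o(N)$ signals.

This follows from the strong law, applied also to $\|(y_i,z_i)\|^2\mathbf 1_{\|(y_i,z_i)\|>R}$ for each integer $R$.

Let $(B,Z)$ be global minimizers. For each conclusion, it suffices to show that every subsequence has a further subsequence on which it holds. We may therefore assume that each of the sequences $|b_j|_l$ and $\sigma\|b_j\|$ is either bounded or tends to infinity. Call row $j$ *large on class $l$* if $|b_j|_l\to\infty$.

**Lemma 1.** *If row $j$ is large on class $l$, then $Z_{ji}\ne0$ for all but $o(N)$ signals of that class. Hence at most $s$ rows are large on any class.*

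*Proof:* By F1, only $o(N)$ signals of the class have $|b_j^TY_i|\le|b_j|_l^{1/2}$. Since $a_j=1$, at most $N/|b_j|_l$ of the others have $Z_{ji}=0$. ∎

Let $\Pi_i$ be the coordinate projector onto the zero positions of $Z_i$. By (1),
$$
Y_i-W^{-1}X_i=B^{-1}\Pi_iB\,Y_i.\tag{6}
$$
The right side is unchanged by rescaling the rows of $B$.

**Lemma 2.** *If a set $K$ of $s$ rows is large on every class, then the minimizers collapse and $\Phi^*\sim\Phi_1:=\mu^s\prod_{j>s}d_j$.*

*Proof:* Lemma 1 gives C1, with common support $K$. For $j\notin K$, F2 then gives $1=a_j\ge b_j^T(\Sigma+o(1))b_j$.

Form $\tilde B$ from $B$ by multiplying the rows in $K$ by $\sqrt\mu$. It is bounded, so we may assume $\tilde B\to\bar B$. The rows of the limit satisfy $\|\bar b_j\|\le1$ for $j\in K$, and $\bar b_j^T\Sigma\bar b_j\le1$ otherwise. By (1) and (2),
$$
(\det\bar B)^2=\lim\mu^s/\Phi^*\ge\prod_{j>s}d_j^{-1}.
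$$
Proposition 2 forces equality in all these inequalities and in its own. Hence $\Phi^*\sim\Phi_1$. The rows of $\bar B$ in $K$ are an orthonormal basis of a leading $s$-space $V$, and the others are a $\Sigma$-orthonormal basis of $V^\perp$.

Let $\Pi$ be the coordinate projector onto the complement of $K$. Then $\bar B^{-1}\Pi\bar B=P_{V^\perp}$ and $\Pi\bar B\Sigma\bar B^T\Pi=\Pi$. Therefore
$$
\mu B^TB\to P_V,\qquad(B^TB)^{-1}\to\bar B^{-1}\Pi\bar B^{-T}=P_{V^\perp}\Sigma P_{V^\perp},
$$
which proves C2.

By (6) with $\tilde B$, and F2, the recovery error tends to $\operatorname{tr}(P_{V^\perp}\Sigma)=\sum_{j>s}d_j$. Finally, $\|BY-Z\|_F^2\le nN$, whereas $\|BY\|_F^2\asymp N/\mu$. This proves C3. ∎

*Proof of Theorem 2:* Use a single class with $V_1=\mathbb R^n$. Rows that are not large are then bounded. If $k$ rows are large, Hadamard's inequality gives $1/\Phi^*=O(\mu^{-k})$. By (2) and Lemma 1, $k=s$. Apply Lemma 2. ∎

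From now on, let $K=\{j:\sigma\|b_j\|\to\infty\}$ and $k=|K|$. These rows are large on every class, so $k\le s$. If $k\ge1$, then (1) implies $\mu=o(\sigma^2)$.

**Lemma 3.** *Let $\sigma>0$. In decreasing order, the first $k$ singular values of $B$ are $O(\mu^{-1/2})$, the next $\rho_k$ are $O(\sigma^{-1})$, and the rest are $O(1)$. In particular, $1/\Phi^*=O(\mu^{-k}\sigma^{-2\rho_k})$.*

*Proof:* The first bound follows from (1). The second holds because the rows outside $K$ are $O(\sigma^{-1})$.

For $j\notin K$, let $U_j$ be the sum of the subspaces $V_l$ on whose classes row $j$ is not large. The projections of $b_j$ onto these subspaces are bounded. The sum of their lengths defines a norm on $U_j$, so $P_{U_j}b_j$ is bounded.

The vector $b_j-P_{U_j}b_j$ is orthogonal to $V_l$ unless row $j$ is large on class $l$. For each $l$, that happens for at most $s-k$ indices $j\notin K$. These $n-k$ vectors therefore span a space of dimension at most $\rho_k$. So $B$ is within bounded distance of a matrix of rank at most $k+\rho_k$, which gives the third bound. ∎

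*Proof of Theorem 4:* Fix $k'\le s$. Take $\rho_{k'}$ independent rows of a matrix attaining $r_{s-k'}$, and complete them to a fixed invertible matrix. Keep the coefficient of such a row on class $l$ exactly when the row is not orthogonal to $V_l$. Keep $k'$ of the added rows always, and the other added rows never.

This pair is feasible. Its three kinds of rows have $a_j=O(\sigma^2)$, $O(\mu)$ and $O(1)$, respectively. Hence $\Phi^*=O(\mu^{k'}\sigma^{2\rho_{k'}})$ for every $k'$. Lemma 3 gives the matching lower bound.

If one term is of smaller order than the others, its index must equal $|K|$. The product of the singular values then has the order of the product of their upper bounds, so each has the order of its own bound. Lemma 1 gives the claim on usages. ∎

**Lemma 4.** *In the $s_0$-sparse model with $1\le s_0<n$, we have $r_t=t$ for $t<s_0$ and $r_t=n$ for $t\ge s_0$. If $A$ is invertible and, for each $S$, at most $s_0$ of its rows are not orthogonal to $V_S$, then $A$ equals $W_*$ up to row order and scaling.*

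*Proof:* Put $G=AW_*^{-1}$. Row $j$ of $A$ is orthogonal to $V_S$ exactly when row $j$ of $G$ vanishes on $S$. Suppose $t<s_0$ and $\operatorname{rank}G>t$. Choose $S$ containing the columns of a nonsingular submatrix of order $t+1$. Then at least $t+1$ rows are nonzero on $S$, so $r_t\le t$. Any $t$ independent rows attain this bound, and $W_*$ attains $r_t=n$ for $t\ge s_0$.

For the last claim, permute the rows so that $G$ has a nonzero diagonal. The rows that are nonzero on $S$ are then exactly those indexed by $S$. For $j\ne j'$, some $S$ contains $j'$ but not $j$, so $G_{jj'}=0$. ∎

*Proof of Theorem 3:* Evaluating $\Phi$ at $W_*$ with the true supports, and using (2), gives
$$
\Phi^*\le(1+o(1))\min(\Phi_0,\Phi_1),\qquad\Phi_0:=(\det W_*)^{-2}\prod_j(\mu+q_j\sigma^2).\tag{7}
$$
We distinguish three cases.

*Case $k=s$.* By Lemma 2, the minimizers collapse and $\Phi^*\sim\Phi_1$.

*Case $0<k<s$.* Here $\mu=o(\sigma^2)$. Lemmas 3 and 4 give $1/\Phi^*=O(\mu^{-k}\sigma^{-2(s-k)})=o(\mu^{-s})$. This contradicts (7), so the case does not occur.

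*Case $k=0$.* The matrix $\tilde B=\sqrt{\mu+\sigma^2}\,B$ is bounded. By (1) and (7), its determinant is bounded away from 0. We may assume that it converges to an invertible $\bar B$.

If row $j$ of $\bar B$ is not orthogonal to $V_S$, then row $j$ is large on class $S$. By Lemmas 1 and 4, after reordering, $\bar BW_*^{-1}$ is diagonal. The rows that are large on class $S$ are thus exactly those in $S$, and all but $o(N)$ supports are correct. On the correct columns $\Pi_i\bar By_i=0$. By (6) and F2, the recovery error tends to 0. So the minimizers recover the model.

For $j\notin S$, the sequence $|b_j|_S$ is bounded. Applying F2 on these classes gives
$$
1=a_j\ge\mu\|b_j\|^2+\sum_{S\not\ni j}\pi_S\Big(b_j^T\,\mathbb E[y_iy_i^T\mid S]\,b_j+\sigma^2\|b_j\|^2\Big)-o(1)\ge(\mu+q_j\sigma^2)\|b_j\|^2-o(1).
$$
Since $1/\Phi^*=(\det B)^2\sim(\det W_*)^2\prod_j\|b_j\|^2$, this and (7) yield $\Phi^*\sim\Phi_0$.

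It remains to decide between $k=0$ and $k=s$. Whenever $\mu=o(\sigma^2)$, we have $\Phi_0/\Phi_1\sim(\mu_c/\mu)^s$.

If $k=s$, then $\mu=o(\sigma^2)$, and (7) forces $\mu\le(1+o(1))\mu_c$. So $\mu\ge(1+\delta)\mu_c$ implies $k=0$.

If $\mu\le(1-\delta)\mu_c$, then $\mu=o(\sigma^2)$ because $n>s$. Hence $\liminf\Phi_0/\Phi_1>1$, and (7) excludes $k=0$. ∎

*Proof of Proposition 4:* If $\mu=0$, then $\sigma>0$, so almost surely $\gamma_n>0$. For large $N$, each row of $Z$ has at least $n$ zeros, and $a_j\ge\gamma_nc_n\|b_j\|^2$. Minimizers therefore exist in all cases. The identities in (1) and the first assertion of Lemma 1 hold with the same proofs.

The true supports are feasible for large $N$, so $\Phi^*\le(1+o(1))\Phi_0$. Since $\bar p<1$, no row is large on every class, and $k=0$. As above, $\sqrt{\mu+\sigma^2}\,B$ has an invertible limit $\bar B$.

Suppose a row of $\bar BW_*^{-1}$ had nonzero entries in two columns $j\ne j'$. It would be large on every class containing $j$ or $j'$, and its usage would eventually exceed $\bar p$. Hence each row of this invertible matrix has exactly one nonzero entry. ∎

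## Appendix C: Proof of Theorem 5

The function $\epsilon$ is continuous and strictly decreasing from 1 to 0. The envelope $\bar\Lambda$ is convex, with its only minimum at 1, so it too is strictly decreasing.

**Lemma 5.** *There is $\delta_N\to0$ in probability such that, for all unit vectors $w$ and all sets $I$ of signals,*
$$
\frac1N\sum_{i\notin I}(w^TY_i)^2\ge\epsilon(|I|/N)-\delta_N .
$$

*Proof:* We may take $W_*$ to be the identity. Put $p=|I|/N$. For each $t\ge0$, the left side is at least
$$
\frac1N\sum_i\min\big((w^TY_i)^2,t\big)-tp.
$$
Given the scales, $w^TY_i$ is Gaussian with variance $\sum_jw_j^2\tau_j$. The function $v\mapsto\mathbb E\min(vg^2,t)$ is concave. Jensen's inequality with weights $w_j^2$ therefore gives
$$
\mathbb E\min\big((w^TY_i)^2,t\big)\ge h(t):=\mathbb E\min(\zeta^2,t).
$$

The function $u\mapsto\min(u^2,t)$ is $2\sqrt t$-Lipschitz and vanishes at 0. By symmetrization and contraction [14], the expected supremum over $w$ of the deviation of the sample average from its mean is at most
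$$
\frac{8\sqrt t}{N}\,\mathbb E\Big\|\sum_i\pm Y_i\Big\|\le8\sqrt{tn/N}\to0,
$$
where the signs are independent and uniform.

Finally, $h(t)-tp=\epsilon(p)$ at $t=u_p^2$ when $p>0$, and $h(t)\to\epsilon(0)$ as $t\to\infty$. By compactness of $[0,1]$, for each $\delta>0$ finitely many values of $t$ give $\max_t(h(t)-tp)\ge\epsilon(p)-\delta$ for all $p$. ∎

**Lemma 6.** *We have $\limsup n^{-1}\mathbb E\min J\le\bar\Lambda(\alpha)$.*

*Proof:* Problem (5) has an optimal law supported on at most two points. Multiply these points by $1-\delta$, and assign them to the rows of $W_*$ as targets $\hat p_j$, in the proportions of that law. Then $\sum_j\hat p_j=(1-\delta)\alpha n+O(1)$.

Keep entry $(j,i)$ of $X_*$ if its magnitude exceeds $u_{\hat p_j}$. Then zero every column with more than $s$ kept entries. A kept entry is lost only if at least $s$ other entries of its column are kept. This event is independent of the entry, and has probability $O(1/n)$ by Chebyshev's inequality.

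Thus $\mathbb Ea_j\le\mu+\epsilon(\hat p_j)+O(1/n)$. By Proposition 1 and Jensen's inequality, $\mathbb E\min J\le\sum_j\Lambda(\hat p_j)+O(1)$. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

*Part 1.* For a minimizer, let $U$ be $B$ with normalized rows. Put $H=-\log(\det U)^2$, which is nonnegative by Hadamard's inequality, and $e_j=\|b_j\|^{-2}-\mu\ge0$. By (1) and Lemma 5, $e_j\ge\epsilon(p_j)-\delta_N$. Also
$$
\frac{\min J}n=\frac1n\sum_j\Lambda(p_j)+\frac1n\sum_j\log\frac{\mu+e_j}{\mu+\epsilon(p_j)}+\frac Hn .\tag{8}
$$
The first term is at least $\bar\Lambda(s/n)$, and each logarithm in the second is at least $-\delta_N/\mu$. Hence $n^{-1}\min J\ge\bar\Lambda(\alpha)-o(1)$ in probability. Since $n^{-1}\min J\ge\log\mu$ always, Lemma 6 gives convergence in probability.

It follows that the first term of (8) tends to $\bar\Lambda(\alpha)$, the average absolute value of the logarithms tends to 0, and $H=o(n)$. Any limit law of the usages has $\mathbb EP\le\alpha$ and $\mathbb E\Lambda(P)=\bar\Lambda(\alpha)$. As $\bar\Lambda$ is strictly decreasing, this law is optimal in (5).

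Let $Q$ be the orthonormal polar factor of $U$, and let $\beta_j$ be the singular values of $U$. Since $\sum_j\beta_j^2=n$,
$$
\|U-Q\|_F^2=\sum_j(\beta_j-1)^2\le\sum_j(\beta_j^2-1-2\log\beta_j)=H=o(n).
$$
Both $\|b_j\|$ and $D_{jj}$ are at most $\mu^{-1/2}$, so the bound on the logarithms gives $\sum_j(\|b_j\|-D_{jj})^2=o(n)$. Thus $\|B-DQ\|_F^2=o(n)$.

Replacing $\mu$ by $\mu+o(1)$ changes $\log(\mu+e)$ by $o(1)$, uniformly in $e\ge0$. The argument therefore also covers a weight that converges in probability.

*Part 2.* Let $\mathcal G$ be the set of $\mu$ for which the constant $P=\alpha$ is optimal in (5). Suppose $\mu\in\mathcal G$ and $\mu'>\mu$. Then $\Lambda_{\mu'}=\psi\circ\Lambda_\mu$, where $\psi(x)=\log(\mu'-\mu+\exp x)$ is increasing and strictly convex. For nonconstant $P$ of mean $\alpha$,
$$
\mathbb E\Lambda_{\mu'}(P)>\psi\big(\mathbb E\Lambda_\mu(P)\big)\ge\Lambda_{\mu'}(\alpha).
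$$
So for $\mu>\mu_\alpha:=\inf\mathcal G$, the constant is the only optimizer. Part 1 then gives $\Delta(W)\to0$.

For $\mu<\mu_\alpha$, the optimal laws form a compact set containing no point mass. The variance of $(\mu+\epsilon(P))^{-1/2}$ has a positive minimum on this set. The quantity $n^{-1}\min_{c,Q'}\|DQ-cQ'\|_F^2$ is the empirical variance of the $D_{jj}$, and $\|B\|_F^2\le n/\mu$. By Part 1, $\Delta(W)$ stays bounded away from 0.

We have $\mu_\alpha>0$. Indeed, $\Lambda(\alpha)\ge\log\epsilon(\alpha)$, whereas $\bar\Lambda(\alpha)\le\alpha\log\mu+(1-\alpha)\log(1+\mu)$, which tends to $-\infty$ as $\mu\to0$.

For the upper bound, write $u=u_p$ with $0<p<1$. Differentiation gives $\epsilon'(p)=-u^2$ and $\epsilon''(p)=u/f(u)$. Hence
$$
\Lambda''(p)=\frac{u\,(\mu-\chi(u))}{f(u)\,(\mu+\epsilon(p))^2},\qquad\chi(u)=u^3f(u)-F(u).\tag{9}
$$
Let $\chi_0$ be this function for the standard Gaussian. Then $\chi_0'(u)=u^2(1-u^2)\varphi(u)$, so $\max\chi_0=\chi_0(1)=\mu_*$. In general,
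$$
\chi(u)=\mathbb E\big[\tau\chi_0(u/\sqrt\tau)\big]\le\mu_* .
$$
Thus $\Lambda$ is convex at $\mu=\mu_*$, and $\mu_\alpha\le\mu_*$.

*Part 3.* Here $u_\alpha=1$. By (9), $\Lambda''(\alpha)<0$ for every $\mu<\mu_*$, so no such $\mu$ lies in $\mathcal G$. ∎

## Appendix D: Proof of Proposition 3

We may take $W_*$ to be the identity. Let $B=\operatorname{diag}(\beta)$ with all $\beta_j>0$. Let $\Theta_j(\beta)$ be the $s$th largest of the numbers $\beta_{j'}|\zeta_{j'}|$ with $j'\ne j$. Sparse coding discards coordinate $j$ when $\beta_j|\zeta_j|<\Theta_j(\beta)$, so the discarded energy of $\zeta_j$ is
$$
e_j(\beta)=\mathbb EF(\Theta_j(\beta)/\beta_j).
$$

By sign symmetry, the cross-moment of code and signal is diagonal, with entries $m_j=\beta_j(1-e_j(\beta))>0$. The transform update therefore minimizes
$$
(1+\mu)\|B^+\|_F^2-2\sum_jm_jB^+_{jj}-\log(\det B^+)^2 .
$$
For given row norms, the positive diagonal matrix uniquely maximizes $\sum_jm_jB^+_{jj}$, and it also maximizes $|\det B^+|$. Hence $B^+=\operatorname{diag}(\beta^+)$, where $\beta_j^+>0$ solves
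$$
(1+\mu)\beta_j^+-1/\beta_j^+=\beta_j(1-e_j(\beta)).\tag{10}
$$
For equal scales $e_j=\bar e$, so $\beta_j=(\mu+\bar e)^{-1/2}$ is a fixed point.

The function $uF'(u)=2u^3f(u)$ is bounded and continuous, because $\mathbb E\tau=1$. Also $\log\Theta_j$ is Lipschitz in $\log\beta$, and ties have probability zero. By dominated convergence, $e_j$ is continuously differentiable. At equal scales,
$$
\partial e_j/\partial\log\beta_j=-2\,\mathbb E[\Theta^3f(\Theta)].
$$
The other $n-1$ partial derivatives are equal by symmetry. All $n$ sum to zero, since $e_j$ is invariant under a common scaling. A perturbation $v$ of $\log\beta$ with $\sum_jv_j=0$ therefore changes $e_j$ by $-2\nu v_j$ to first order. Linearizing (10) gives
$$
v^+=\frac{1-\bar e+2\nu}{1+2\mu+\bar e}\,v .
$$
This eigenvalue exceeds 1 exactly when $\mu<\nu-\bar e$. ∎
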